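# Posterior consistency of logistic Gaussian process priors at every density: a sharp condition on the bandwidth prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tokdar and Ghosh (2007) proved that logistic Gaussian process priors with a light-tailed inverse bandwidth $\beta$ are strongly consistent at continuous and piecewise continuous densities. We ask which priors on $\beta$ give strong consistency at *every* density on $[0,1]^d$. Put $V=\prod_j\lceil\beta_j\rceil$. For kernels of Matérn type, of any smoothness and in any dimension, it suffices that $EV^{cV}<\infty$ for some $c>0$. For a single bandwidth this condition is also necessary when $d\ge2$ and the smoothness exceeds 3. It is necessary for the squared exponential kernel in every dimension. In particular, that kernel with a gamma prior on $\beta^d$ is inconsistent at a residual set of densities.

*Keywords:* Bandwidth prior; Gaussian process; Infinite entropy; Nonparametric density estimation; Posterior consistency

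## 1. Introduction

Exponentiating and normalizing a Gaussian process gives a prior on densities that goes back to Leonard (1978) and Lenk (1988). Tokdar and Ghosh (2007) rescaled the process by a random vector $\beta$ and proved posterior consistency at continuous and piecewise continuous densities. For strong consistency they needed a sub-Gaussian tail for $\beta$ when $d=1$, and both a tail condition and a differentiable kernel when $d>1$. Van der Vaart and van Zanten (2008, 2009) obtained rates at smooth positive densities, and showed that a squared exponential kernel with a gamma prior on $\beta^d$ adapts to the smoothness. Ghosal and van der Vaart (2017) give a general account. For normal mixtures, Bariletto and Walker (2026) have recently removed tail conditions by bounding the posterior of the bandwidth instead of its prior.

All these results rest on the Kullback–Leibler (KL) condition of Schwartz (1965). For a logistic Gaussian process this forces $\int f_0\log f_0<\infty$, which holds only on a meagre set of densities.

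In this paper nothing is assumed about the true density, and we study what must then be required of the prior on $\beta$. For kernels of Matérn type, a Poisson-type tail for $V=\prod_j\lceil\beta_j\rceil$ is sufficient. This is weaker than the tail conditions of Tokdar and Ghosh (2007). For the smoother kernels of this class in dimension $d\ge2$, with a single bandwidth, it is necessary as well. The gamma prior just misses it.

Sections 2 and 3 describe the prior and reduce the problem, for given $\beta$, to a penalized likelihood estimator. Section 4 shows that this estimator is consistent at every density, uniformly over $V=o(n)$. The main result is Theorem 5.1, and its converse is Theorem 6.1. Theorem 6.3 shows that some restriction on the kernel cannot be avoided. The Appendix contains a weighted inequality.

## 2. Logistic Gaussian process priors

Let $I=[0,1]^d$ and $f_w=e^w/\int_Ie^w$. Fix $\mu\in C(I)$ and a centered stationary Gaussian process $W_0$ on $\mathbb R^d$ with continuous paths and covariance $\sigma(x-y)$. The prior $\Pi$ is given by
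$$f=f_{\mu+W},\qquad W(t)=W_0(\beta t),\qquad\beta\sim H,$$
where $\beta\in(0,\infty)^d$ is independent of $W_0$ and products of vectors are coordinatewise. We call $\beta$ *scalar* if its coordinates are equal, and then treat it as a number. Consider the following conditions.

**(B1)** $\sigma(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}a(\xi)^{-1}d\xi$, where $a$ is smooth and even and, for some $s>d/2$ and all multi-indices $k$,
$$a(\xi)\ge c(1+|\xi|)^{2s},\qquad|\partial^ka(\xi)|\le C_k(1+|\xi|)^{2s-|k|}.$$

**(B2)** For some $b\in(0,1/2]$, $H$-almost every $\beta$ is scalar or lies in $[b,\infty)^d$. Such $\beta$ are called *admissible*.

**(B3)** $\int V^{c_0V}dH<\infty$ for some $c_0>0$, where $V=\prod_j\lceil\beta_j\rceil$.

**Remark.** Put $\nu=s-d/2$. Condition (B1) holds for the Matérn kernel of any smoothness $\nu>0$, for which $a\propto(1+|\xi|^2)^s$. Condition (B2) is vacuous for a single bandwidth, and hence for $d=1$. Condition (B3) means that $H(V>x)\le e^{-cx\log x}$ for large $x$. The conditions of Tokdar and Ghosh (2007) imply the stronger bound $e^{-cx^{1+\epsilon}}$.

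We write $\mathbb H$ for the reproducing kernel Hilbert space of $W_0$, $\|\cdot\|$ for its norm, and $\|\cdot\|_s$ for the norm of the Sobolev space $\mathcal H^s(\mathbb R^d)$. Under (B1), $\mathbb H=\mathcal H^s$ and $\|w\|^2=\langle Aw,w\rangle$, where $A$ is the Fourier multiplier with symbol $a$. Fix $0<\alpha<\min(1,\nu)$, so that $\mathcal H^s$ embeds in the Hölder space $C^\alpha$. The positive constants $c,C$ change from line to line. Densities are extended by zero and identified with their measures.

## 3. Basics of consistency

Let $X=(X_1,\dots,X_n)$ be a sample from a density $f_0$ on $I$, with empirical measure $P_n$.

**Definition.** $\Pi$ is *strongly consistent* at $f_0$ if $\Pi(\|f-f_0\|_1>\varepsilon\mid X)\to0$ almost surely for every $\varepsilon>0$.

Let $Z_\beta$ be the marginal likelihood given $\beta$, and let $Z=\int Z_\beta\,dH$. Define
$$\Lambda_\beta=\max_{w\in\mathbb H}\Big\{\sum_i\log f_{\mu+w(\beta\cdot)}(X_i)-\tfrac12\|w\|^2\Big\}.$$
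The criterion is continuous, strictly concave and coercive, so it has a unique maximizer $\hat w$. The density $\hat f=\hat f_\beta=f_{\mu+\hat w(\beta\cdot)}$ is a penalized likelihood estimator of the kind studied by Leonard (1978) and Silverman (1982). It satisfies
$$\langle\hat w,\phi\rangle_{\mathbb H}=n\int\phi(\beta t)\,(P_n-\hat f)(dt),\qquad\phi\in\mathbb H.\tag{1}$$

The first lemma does not need (B1)–(B3).

**Lemma 3.1.** *Given $X$ and $\beta$, the law of $W-\hat w(\beta\cdot)$ has density at most $e^{n\sigma(0)/2}$ with respect to the prior law of $W$ given $\beta$. Moreover $\Lambda_\beta-n\sigma(0)/2\le\log Z_\beta\le\Lambda_\beta$, and*
$$\Pi(\|f-\hat f_\beta\|_1>\varepsilon\mid X,\beta)\le\exp(-n\varepsilon^2/4+C_\varepsilon V).\tag{2}$$

**Proof.** Let $\Delta=\log\int e^W\hat f-\int W\hat f$. This is the KL divergence between $\hat f$ and $f_{\mu+\hat w(\beta\cdot)+W}$. By (1), the linear term in the Cameron–Martin formula for the shift $\hat w$ is $n\int W\,d(P_n-\hat f)$. Hence $Z_\beta=e^{\Lambda_\beta}Ee^{-n\Delta}$, and the density in question is $e^{-n\Delta}/Ee^{-n\Delta}$. Jensen's inequality gives $E\Delta\le\sigma(0)/2$, and then the first two claims.

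The Gaussian correlation inequality (Royen, 2014) says that symmetric convex events are positively correlated. Since $\beta I$ is covered by $V$ unit cubes, $\Pr(\|W\|_\infty\le\varepsilon^2/8)\ge e^{-C_\varepsilon V}$. Now (2) follows from $\Delta\le2\|W\|_\infty$ and Pinsker's inequality. □

A *grid* is a partition of $I$ obtained by cutting each axis into equal intervals. The next lemma is a uniform form of standard facts about histograms (Devroye and Györfi, 1985).

**Lemma 3.2.** *Almost surely the following hold.*

(a) *$P_n\to f_0$ weakly.*

(b) *For every sequence of grids with $o(n)$ cells and mesh tending to zero, the histogram converges to $f_0$ in $L_1$.*

(c) *$\sup_SP_n(S)\to0$, where $S$ ranges over unions of at most $n/\log^2n$ cells of a grid having between $n/\log n$ and $n\log n$ cells.*

**Proof.** Part (a) is classical. By Hoeffding's inequality, a histogram with $K$ cells is more than $\varepsilon$ from its mean with probability at most $2^Ke^{-n\varepsilon^2/2}$. Summing over the at most $n^d$ grids with $K\le n\varepsilon^2/4$ gives (b), because the means converge to $f_0$. In (c) there are $e^{o(n)}$ sets, each of volume at most $1/\log n$. Their probabilities under $f_0$ tend to zero uniformly, and Hoeffding's inequality applies again. □

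## 4. Consistency of the penalized likelihood estimator

Assume (B1), and fix a data sequence as in Lemma 3.2. Let $\beta=\beta_n$ be admissible with $V=o(n)$. Throughout this section $n$ may run through any subsequence.

If $\beta\in[b,\infty)^d$ (Case I), put $\tau=1$. Otherwise $\beta<b$ is scalar (Case II), and we put $\tau=\beta$. Define
$$\gamma=\beta/\tau,\qquad D=\gamma I,\qquad\rho=n\tau^{2\nu}/|D|,$$
$$v(x)=\hat w(\tau x)/\rho,\qquad p=\frac{|D|}n\sum_i\delta_{\gamma X_i},\qquad F(x)=\hat f(x/\gamma).$$
The box $D$ has sides at least $b$, and both $p$ and $F$ have mass $|D|$. Let $A_r$ have symbol $a_r(\xi)=r^{2s}a(\xi/r)$. Then (1) becomes
$$A_\tau v=p-F\ \text{ on }\mathbb R^d,\qquad\log F=\mu(\cdot/\gamma)+\rho(v-\kappa)\ \text{ on }D,\tag{3}$$
for a constant $\kappa$. In Case I, $\rho\ge n/V\to\infty$.

**Theorem 4.1.** *If $\rho\to\infty$, then $\|\hat f-f_0\|_1\to0$. If $\rho$ is bounded, the functions $\log\hat f$ are relatively compact in $C(I)$.*

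For second order operators, $L_1$ estimates for equations like (3) come from the maximum principle (Brezis and Strauss, 1973). In its absence we use weighted energy estimates in the manner of Agmon (1982), together with an induction over scales. Put
$$\|U\|_*=\int|U(x)|(1+|x|)^{-d-2s}dx.$$

**Lemma 4.2.** *Fix an integer $k>d+s$. For $R$ large enough, the weight $\omega(x)=(1+|x|^2/R^2)^{-k}$ satisfies, for all $U\in\mathcal H^s+\mathbb R$ and $0<r\le1$,*
$$c\|\omega U\|_s^2\le\langle\omega AU,\omega U\rangle,\qquad\|\omega AU\|_{-s}\le C\|\omega U\|_s,\tag{4}$$
$$c\|\omega U\|_s^2\le\langle\omega A_rU,\omega U\rangle+C\|U\|_*^2.\tag{5}$$

The proof is in the Appendix. We fix such an $\omega$.

**Lemma 4.3.** *Let $\Omega$ be a box with sides at least $b$, carrying a finite measure $p$ and a positive function $F$. Suppose $U\in\mathcal H^s+\mathbb R$, $\lambda\ge2$ and $|\lambda(U-\kappa)-\log F|\le L$ on $\Omega$. With $m=\int\omega\,d(p+F+1_\Omega)$,*
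$$\int\omega^2(U-\kappa)_+\,d(p+F)+\int\omega^2(U-\kappa)_-F\le C_L\lambda^{-1}m\,(\log\lambda+m+\|\omega U\|_s).$$

**Proof.** For $y\in\Omega$ and $\vartheta\le1$, the set $E=\Omega\cap B(y,\vartheta)$ has volume at least $c\vartheta^d$. The average of $U$ on $E$ differs from $U(y)$ by at most $C\vartheta^\alpha\|\omega U\|_s/\omega(y)$. By Jensen's inequality, the average of $\lambda(U-\kappa)$ on $E$ is at most $L+\log(F(E)/|E|)$. Also $\log F(E)\le F(E)\le Cm/\omega(y)$. Taking $\vartheta^\alpha=1/\lambda$ gives
$$\omega(U-\kappa)_+\le C_L\lambda^{-1}(\log\lambda+m+\|\omega U\|_s)\quad\text{on }\Omega.$$
This bounds the first integral. For the second, use $(U-\kappa)_-F\le e^L/\lambda$. □

When $\rho\to\infty$, put $h=\rho^{-1/(2s)}$ and fix $\theta\in(1/(2s),1/d)$. Cut the $j$th side of $D$ into $\lceil\gamma_j\rho^\theta\rceil$ equal parts, and let $\tilde p$ be the resulting histogram of $p$. There are $o(|D|\rho)=o(n)$ cells, each of diameter $o(h)$. By Lemma 3.2(b),
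$$\int|\tilde p-f_0(\cdot/\gamma)|=o(|D|).\tag{6}$$
Write $\omega_z=\omega(\cdot-z)$ and $m(z)=\int\omega_z\,d(p+F+1_D)$.

**Lemma 4.4.** *If $\rho\to\infty$, then for large $n$ and all $x\in\mathbb R^d$,*
$$\tau^{2s}|\kappa|\le C\rho^{-2/5},\qquad|v(x)-\kappa|\le C\rho^{-2/5}\{m(x)+(1+\operatorname{dist}(x,D))^s\}.$$
*If $\rho$ is bounded, $\log\hat f-\mu$ is bounded in $C^\alpha(I)$.*

**Proof.** *Case I.* Put
$$N(z)=\|\omega_zv\|_s,\qquad G(z)=\int\omega_z^2\,d(p-F),\qquad E=\rho^{-2/5}(\sqrt m+m).$$
Since $\langle\omega_zAv,\omega_zv\rangle=\kappa G+\int\omega_z^2(v-\kappa)\,d(p-F)$, inequality (4), Lemma 4.3 and Young's inequality give
$$cN^2\le\kappa G+CE^2,\qquad|G|\le CN.\tag{7}$$
Thus $|v|\le CN\le C(|\kappa|+E)$. It remains to bound $\kappa$, which we may assume is nonzero.

We have $\int m=C|D|$. Cover $D$ by $O(|D|)$ disjoint unit cubes $Q$. As $\sqrt\omega$ is integrable,
$$\int\sqrt m\le C\sum_Q\sqrt{(p+F+1_D)(Q)}\le C|D|.$$
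Where $\kappa G\le0$, (7) gives $|G|\le CE$. Since $\int G=0$, it follows that $\int|G|\le C\rho^{-2/5}|D|$.

By (6), $\int\min(\tilde p,1)\ge c|D|$. The function $z\mapsto\int_{B(z,1)}\min(\tilde p,1)$ is bounded and its support has volume $O(|D|)$. So it exceeds a positive constant on a set of volume at least $c|D|$, and on that set $\int\omega_z^2\,dp\ge c$. By Markov's inequality the set contains a point $z$ with $m(z)\le C$ and $|G(z)|\le C\rho^{-2/5}$. At this point $\int\omega_z^2F\ge c$. Lemma 4.3 and (7) now give
$$c|\kappa|\le\int\omega_z^2(|v|+|v-\kappa|)F\le CN(z)+C\rho^{-2/5}\le C\sqrt{|\kappa|\rho^{-2/5}}+C\rho^{-2/5}.$$
Hence $|\kappa|\le C\rho^{-2/5}$.

*Case II.* Here $D=I$ and $p=P_n$. Put $U=v-\kappa$, $Y^2=\langle A_\tau v,v\rangle$ and $Y'=\int|U|\,dP_n$. Note that $a_\tau(\xi)\ge c(\tau+|\xi|)^{2s}$.

In the Fourier inversion formula for $v$, split off the Taylor polynomial of $e^{i\xi\cdot x}$ of degree $\lfloor\nu\rfloor$ on $|\xi|\le1$. This writes $v=Q+v_1$ with $Q$ a polynomial. The Taylor remainder is $O(|\xi\cdot x|^{\nu'})$ for some $\nu'\in(\nu,s)$. By the Cauchy–Schwarz inequality, $|v_1(x)|\le CY(1+|x|)^s$, and likewise $\|v_1\|_{C^\alpha(I)}\le CY$. By Lemma 3.2(a), the coefficients of $Q-\kappa$ are eventually at most $C\int|Q-\kappa|\,dP_n$. Therefore
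$$\|U\|_{C^\alpha(I)}+\sup_x(1+|x|)^{-s}|U(x)|\le C(Y+Y').\tag{8}$$

Next, $Y^2=\int U\,d(P_n-F)$, so $Y^2+Y'\le2\sup_IU_++C/\rho$. The averaging argument of Lemma 4.3 and (8) bound $\sup_IU_+$ by $C\rho^{-1}\log(2/\vartheta)+C\vartheta^\alpha(Y+Y')$. For $\vartheta$ at most a small constant $\vartheta_0$ we obtain
$$Y^2+Y'\le C\rho^{-1}\log(2/\vartheta)+C\vartheta^{2\alpha}.$$
If $\rho$ is bounded, take $\vartheta=\vartheta_0$. Then $\rho(Y+Y')$ is bounded, and (8) gives the claim. If $\rho\to\infty$, take $\vartheta^\alpha=1/\rho$. Then $Y+Y'\le C\rho^{-2/5}$, and we conclude by (8) and $|\kappa|\le\|v\|_{L_2}+\sup_I|U|\le C\tau^{-s}\rho^{-2/5}$. □

**Proof of Theorem 4.1.** The second assertion follows from Lemma 4.4. Let $\rho\to\infty$, put $\bar r=\rho^{-1/(40s)}$, and fix $\varepsilon>0$.

*Step 1: good points.* There are $T<\infty$ and sets $G_n\subset I$, with $\int_{G_n}f_0\ge1-\varepsilon$ for large $n$, such that the following hold uniformly in $t_0\in G_n$. Here $x_0=\gamma t_0$ and $g=f_0(t_0)$.

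- $1/T\le g\le T$ and $\operatorname{dist}(t_0,\partial I)\ge1/T$.
- The average of $\tilde p+F+m$ on $B(x_0,r)$ is at most $T$ for every $r>0$.
- The average of $|\tilde p-g|$ on $B(x_0,r)$ is $o(1)$, uniformly in $r\le\bar r^{1/2}$.

The second property follows from the weak type $(1,1)$ inequality for the Hardy–Littlewood maximal function. For the third, approximate $f_0$ in $L_1$ by a uniformly continuous $\phi$, and apply the same inequality to $\tilde p-\phi(\cdot/\gamma)$, using (6). Constants may now depend on $T$, and all limits are uniform over $G_n$.

*Step 2: rescaling.* Put $\kappa_0=\kappa+(\log g-\mu(t_0))/\rho$ and $q=ge^{\mu(\cdot/\gamma)-\mu(t_0)}1_D$. For $j\ge1$ let
$$r_j=2^jh,\qquad\lambda_j=\rho r_j^{2s}=4^{sj},\qquad U_j(y)=r_j^{-2s}\{v(x_0+r_jy)-\kappa_0\}.$$
Let $F_j(y)=F(x_0+r_jy)$, $q_j(y)=q(x_0+r_jy)$ and $p_j(E)=r_j^{-d}p(x_0+r_jE)$. By (3) and Lemma 4.4,
$$A_{\tau r_j}U_j=p_j-F_j-e_n,\qquad F_j=q_je^{\lambda_jU_j},\qquad e_n=\tau^{2s}a(0)\kappa_0=O(\rho^{-2/5}).$$
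For $r_j\le\bar r$ we have $\int\omega\,d(p_j+F_j)\le C$ and
$$\Big|\int\omega\phi\,d(p_j-q_j)\Big|\le\eta_n\|\phi\|_{C^\alpha},\qquad\eta_n\to0.\tag{9}$$
Indeed, by Step 1 these measures give mass $O(J^d)$ to $B(0,J)$ for $J\ge1$, so the contribution of $|y|>J$ is uniformly small for large $J$. On $B(0,J)$, replacing $p$ by $\tilde p$ moves mass a distance $o(1)$, and both the rescaled $\tilde p$ and $q_j$ are within $o(1)$ of $g$ in $L_1$.

Put $M_j=\int_{B(0,1)}|U_j|$, $S_j=\|U_j\|_*$ and $N_j=\|\omega U_j\|_s$. Summing over dyadic annuli gives
$$S_j\le C\sum_{i>j}M_i.\tag{10}$$
For $r_j\le\bar r$, (5) gives
$$cN_j^2\le CS_j^2+C|e_n|N_j+\int\omega^2U_j\,d(p_j-F_j).\tag{11}$$

*Step 3: induction over scales.* We claim that there is a fixed $j_0$ such that, for large $n$,
$$M_j\le\lambda_j^{-1/3}\quad\text{for all }j\ge j_0.\tag{12}$$
If $r_j>\bar r$, Lemma 4.4 and Step 1 give
$$\lambda_j^{1/3}M_j\le C\rho^{-1/15}r_j^{-4s/3}(1+r_j)^s\le C\rho^{-1/30}.$$
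Now let $r_j\le\bar r$, and assume (12) for all larger indices. Then $S_j\le C\lambda_j^{-1/3}$ by (10). By Lemma 4.3, the integral in (11) is at most
$$-\int\omega^2|U_j|\,dp_j+C\lambda_j^{-1}(\log\lambda_j+N_j).$$
Since $\lambda_j\le\rho$, we get $N_j^2+\int\omega^2|U_j|\,dp_j\le C\lambda_j^{-2/3}$. Applying (9) to $\phi=|\omega U_j|$,
$$M_j\le C\int\omega^2|U_j|q_j\le C\lambda_j^{-2/3}+C\eta_n\lambda_j^{-1/3}.$$
For $j_0$ and $n$ large this is at most $\lambda_j^{-1/3}$, which proves (12).

*Step 4: conclusion.* In (11), write $p_j-F_j=(p_j-q_j)-q_j(e^{\lambda_jU_j}-1)$ and apply (9) to $\omega U_j$. As $u(e^u-1)\ge0$, for fixed $j\ge j_0$ we obtain
$$\int_{B(0,1)}U_j(e^{\lambda_jU_j}-1)\le CS_j^2+o(1).\tag{13}$$
Since $|u|\le u(e^u-1)+1$, this gives $\limsup_nM_j\le C\lambda_j^{-2/3}$. By (10), with the domination supplied by (12), also $\limsup_nS_j\le C\lambda_j^{-2/3}$. Insert this in (13), multiply by $\lambda_j$, and use $(1-e^u)_+^2\le u(e^u-1)$. The result is
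$$\limsup_n\int_{B(0,1)}(g-F_j)_+\le C\lambda_j^{-1/6}.$$
By continuity of translation in $L_1$,
$$\tfrac12\|\hat f-f_0\|_1=\frac1{|B(0,1)|}\int_I\int_{B(0,1)}\{f_0(t)-\hat f(t+r_jy/\gamma)\}_+\,dy\,dt+o(1).$$
Splitting the outer integral at $G_n$ bounds its upper limit by $C\lambda_j^{-1/6}+\varepsilon$. Let $j\to\infty$ and then $\varepsilon\to0$. □

## 5. Strong consistency at every density

**Theorem 5.1.** *Under (B1)–(B3), $\Pi$ is strongly consistent at every probability density $f_0$ on $I$.*

We need one more bound, to exclude large $V$.

**Lemma 5.2.** *Assume (B1) and let $\beta\in[b,\infty)^d$. Let $n_Q$ be the cell counts in the grid with $\lceil\beta_j\rceil$ intervals on the $j$th axis. Then*
$$\Lambda_\beta\le n\log(V/n)+C\sum_Qn_Q\log(1+n_Q).$$

**Proof.** Take $w\in\mathbb H$, put $f=f_{\mu+w(\beta\cdot)}$, and let $z_Q$ be the $\alpha$-Hölder constant of $w$ on $\beta Q$. These boxes have sides in $[b,1]$, so the local Sobolev embedding gives $\sum z_Q^2\le C\|w\|^2$.

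For $t\in Q$, shrink $Q$ towards $t$ by the factor $(1+z_Q)^{-1/\alpha}$. On the smaller box $f\ge cf(t)$, whence $f(t)\le CV(1+z_Q)^{d/\alpha}\int_Qf$. Now use
$$\sum_Qn_Q\log\int_Qf\le\sum_Qn_Q\log\frac{n_Q}n,\qquad n_Q\log(1+z_Q)\le n_Q\log(1+n_Q)+z_Q.$$
After subtracting $\|w\|^2/2$, the remaining terms $Cz_Q-cz_Q^2$ are bounded on each occupied cell. Finally, terms of order $n$ are absorbed by $\sum n_Q\log(1+n_Q)\ge n\log2$. □

**Proof of Theorem 5.1.** Fix a data sequence as in Lemma 3.2. For each $\beta$, the functions $w(\beta\cdot)$ with $w\in\mathbb H$ are dense in $C(I)$, so $W$ has full sup-norm support. Consequently
$$\liminf_nn^{-1}\log Z\ge\int f_0\log g\tag{14}$$
for every positive continuous density $g$. In particular $Z\ge e^{-n}$ eventually.

We first show that $\Pi(V>\eta n\mid X)\to0$ for every $\eta>0$. Suppose $\eta n<V\le n\log n$. At most $n/\log^2n$ cells have $n_Q>\log^2n$, and by Lemma 3.2(c) they contain $o(n)$ observations. Lemma 5.2 then gives $\Lambda_\beta=o(n\log n)$, uniformly in such $\beta$. If $V>n\log n$, it gives $\Lambda_\beta\le Cn\log V$. In both cases $Z_\beta\le V^{c_0V/2}$ for large $n$, so
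$$\Pi(V>\eta n\mid X)\le e^n(\eta n)^{-c_0\eta n/2}\int V^{c_0V}dH\to0.$$

Fix $\varepsilon>0$. We claim that for some $\eta>0$ and all large $n$, every admissible $\beta$ satisfies
$$V\le\eta n,\quad\|\hat f_\beta-f_0\|_1>\varepsilon\quad\Longrightarrow\quad Z_\beta\le e^{-\eta n}Z.\tag{15}$$
Otherwise, along a subsequence there are $\beta_n$ with $V=o(n)$, $\|\hat f-f_0\|_1>\varepsilon$ and $\log Z_{\beta_n}\ge\log Z-o(n)$. By Theorem 4.1, $\rho$ is bounded. Along a further subsequence $\log\hat f\to\log f_*$ uniformly, where $f_*\ne f_0$. Lemma 3.1 gives $\limsup n^{-1}\log Z_{\beta_n}\le\int f_0\log f_*$.

Choose $\phi\in C(I)$ with $\int\phi(f_0-f_*)>0$. For small $x>0$, the density $g\propto f_*e^{x\phi}$ has $\int f_0\log g>\int f_0\log f_*$. This contradicts (14) and proves (15).

We may decrease $\eta$ so that $C_\varepsilon\eta\le\varepsilon^2/8$. By (2) and (15),
$$\Pi(\|f-f_0\|_1>2\varepsilon\mid X)\le\Pi(V>\eta n\mid X)+e^{-\eta n}+e^{-n\varepsilon^2/8}\to0.\qquad\square$$

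**Remark.** It follows that the posterior mean converges to $f_0$ in $L_1$ almost surely, whatever $f_0$ is.

## 6. Necessity of the conditions

The densities on $I$ form a complete metric space under the $L_1$ norm. A subset is *residual* if it contains a countable intersection of dense open sets, and it is then dense. Category arguments for inconsistency go back to Freedman (1965). We use the following form. If $\psi_n\ge0$ are upper semicontinuous and $\{\inf_{n\ge l}\psi_n<1/l\}$ is dense for each $l$, then $\liminf\psi_n=0$ on a residual set.

For a signed measure $\zeta$ on $I$, put
$$[\zeta]_\beta^2=\iint\sigma(\beta(t-t'))\,\zeta(dt)\zeta(dt').$$
Thus $[\zeta]_\beta$ is the supremum of $\int w(\beta t)\zeta(dt)$ over $\|w\|\le1$.

**Theorem 6.1.** *Let $\beta$ be scalar, and suppose that either*

(a) *(B1) holds with $d\ge2$ and $\nu>3$, or*

(b) *$\sigma(x)=e^{-|x|^2}$ and $d\ge1$.*

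*If (B3) fails, then for every $f_0$ in a residual set there is $\varepsilon_0>0$ such that*
$$\liminf_nE_{f_0}\Pi(\|f-f_0\|_1\le\varepsilon_0\mid X)=0.$$
*Hence, in case (a), $\Pi$ is strongly consistent at every density if and only if (B3) holds.*

The proof plants a small cluster of observations whose log-likelihood gains order $n\log n$ once $V$ is much larger than $n$. The posterior then favors oscillating densities, as in the example of Barron et al. (1999). The next lemma constructs the cluster.

**Lemma 6.2.** *Assume (a) or (b), and fix $T,K>0$. Let $n,B\to\infty$ with $B^d/n\to\infty$ and $B^d=n^{1+o(1)}$. There are probability measures $\pi$ on $I$ and functions $u^*=w^*(B\cdot)$ such that, eventually:*

(i) *$\|w^*\|^2=o(n\log n)$, $\int_I(e^{u^*}+u^*_-)\le C$, and $0\le u^*\le C\log n$ on the support of $\pi$;*

(ii) *whenever $V\le Tn$ and $\|w\|^2\le Kn\log n$,*
$$\int w(\beta t)\,\pi(dt)-\log\int_Ie^{w(\beta t)}dt\le\int u^*d\pi-c\log n.$$

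**Proof.** Put $\epsilon=(Tn)^{1/d}/B$. Then $\epsilon\to0$, $\epsilon=n^{-o(1)}$, and $\beta\le\epsilon B$ in (ii).

*Case (a).* Define $r,\Gamma,L$ by
$$r^{-2\nu}=\epsilon^\nu n/\log n,\qquad\Gamma=r^{3-\nu},\qquad L=\log\Gamma\asymp\log n.$$
Use coordinates $y=B(t-t_0)/r$, where $t_0$ is the center of the face $t_2=0$. Let $\Omega=[-3,3]^d\cap\{y_2\ge0\}$. Take $\pi=(\pi_1+\pi_2)/2$, with $\pi_1$ uniform on $\{y_1=0,\ 1\le y_2\le2\}$ and $\pi_2$ uniform on $\{y_2=0,\ 1\le y_1\le2\}$. In both sets any remaining coordinates range over $[-1,1]$.

Choose smooth $[0,1]$-valued functions $\chi,\phi_0,\phi_1$ supported in $[-3,3]^d$, with $\chi=1$ near $0$ and $\phi_0=1$ on the support of $\pi$. Let $\phi_1=1$ on the support of $\pi_2$ and $\phi_1=0$ for $y_1\le1/2$. Put
$$u^*=-\Gamma y_1^2y_2\,\chi(ry)+\{d\log(B/r)+L/2\}\phi_0(y)+(L/2)\phi_1(y).$$
In the variable $x=ry$ the first term is $-r^{-\nu}x_1^2x_2\chi(x)$. By scaling, $\|w^*\|\le Cr^{-\nu}\log n$ and $\int_Iu^*_-\le Cr^{-\nu}B^{-d}$. Also
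$$\int_Ie^{u^*}\le1+\Gamma^{1/2}\int_\Omega e^{-\Gamma y_1^2y_2}dy+\Gamma\int_{\Omega\cap\{y_1\ge1/2\}}e^{-\Gamma y_1^2y_2}dy\le C.$$
This proves (i), and $\int u^*d\pi=d\log(B/r)+3L/4$.

For (ii), write $u(y)=w(\beta t)$ and $r'=\beta r/B\le\epsilon r$. The frequencies of $w$ above $1/r'$ contribute $O(r'^\nu\|w\|)$ in sup-norm. The rest of $w$ has derivatives of order $k=\lfloor\nu\rfloor+1$ of size $O(r'^{\nu-k}\|w\|)$. So there is a polynomial $Q$ of degree less than $k$ with
$$\sup_\Omega|u-Q|\le Cr'^\nu\|w\|=o(L).$$
Since $\mathbb H$ embeds in $C^3$, $u$ is also within $Cr^3\|w\|\le\Gamma^{1+o(1)}$ of a quadratic. Hence the coefficients of $Q$ of degree at least 3 are at most $\Gamma^{1+o(1)}$ in modulus.

Add a constant to $Q$ so that $\int_\Omega e^Q=1$. It suffices to show that
$$\int Q\,d\pi\le(3/4-c)L,\tag{16}$$
and we may assume $\int Q\,d\pi\ge0$. As $Q$ is $n^C$-Lipschitz on $\Omega$, we have $Q\le CL$ there. Thus $\int|Q|\,d\pi\le CL$. By equivalence of norms on polynomials, the restrictions of $Q$ to $y_1=0$ and to $y_2=0$ have coefficients $O(L)$.

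Let $M$ be $L$ plus the largest absolute coefficient of $Q$. Taylor's formula with steps $\pm\sqrt{L/M}$ in $y_1$, together with $Q\le CL$, gives $|\partial_1Q|\le C\sqrt{ML}$ on $\Omega\cap\{y_1=0\}$. So every monomial not divisible by $y_1^2y_2$ has coefficient $O(\sqrt{ML})$. The other monomials have degree at least 3. It follows that $M\le\Gamma^{1+o(1)}$.

Around a point of $\Omega\cap\{y_1=0\}$, $Q$ varies by $O(1)$ on a box of width $(ML)^{-1/2}$ in $y_1$ and $1/L$ in the other directions. Since $\int_\Omega e^Q=1$, we get $Q\le(1/2+o(1))L$ at such points, including the origin. In the same way, boxes of width $1/M$ in $y_2$ give $Q\le L'$ on $\Omega\cap\{y_2=0\}$, for some $L'=(1+o(1))L$.

On that face the polynomial $L'-Q$ is nonnegative, and at the origin it is at least $L/3$. Equivalence of norms gives $\int(L'-Q)\,d\pi_2\ge cL$. This proves (16).

*Case (b).* Now the reciprocal spectral density is $a(\xi)\propto e^{|\xi|^2/4}$. Use coordinates $x=B(t-t_0)$ with $t_0$ the center of $I$. Put $R^d=\Gamma=n^{1/8}$ and $M=\sqrt{\log n}$.

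Let $\pi_0$ be a fixed smooth density on the unit ball, dilated to $|x|\le R/\log n$. Multiply it by the Dirac comb $\sum_{k\in\mathbb Z}e^{ikMx_1}$ and normalize to obtain $\pi$. The Fourier transforms of $\pi$ and $\pi_0$ differ by $O(n^{-2})$ on $|\xi|\le M/2$. For $\beta\le\epsilon B$ this gives
$$[\pi-\pi_0]_\beta^2\le Cn^{-4}+Ce^{-cM^2/\epsilon^2}\le n^{-2}.$$
By Jensen's inequality, the left side of (ii) is therefore at most $\int_I\pi_0\log\pi_0+o(1)$, with $\pi_0$ viewed as a density in $t$. This equals $d\log(B/R)+o(\log n)$.

Take a Schwartz function $\phi$ with $0\le\phi\le\phi(0)=1$ and spectrum in the unit ball. Put
$$u^*=\phi(x/R)\{h_0-\Gamma(1-\cos Mx_1)\},\qquad h_0=d\log(B/R)+\tfrac12\log\Gamma.$$
Then $\|w^*\|^2\le CR^d\Gamma^2e^{(M+1)^2/4}=o(n)$ and $\int_Iu^*_-\le C\Gamma(R/B)^d\le C$. The region where $\phi(x/R)\ge1/2$ contributes at most $C(R/B)^de^{h_0}\Gamma^{-1/2}=C$ to $\int_Ie^{u^*}$. Elsewhere $e^{u^*}\le1+2\phi(x/R)e^{h_0/2}$, which also has bounded integral. Finally, $\int u^*d\pi=h_0-o(1)$. This proves (i) and (ii). □

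**Proof of Theorem 6.1.** Since (B3) fails, there is a sequence $B\to\infty$ with $H([B,2B])\ge e^{-o(B^d\log B)}$. Choose $n$ so that $B^d/n\to\infty$ slowly enough for $B^d=n^{1+o(1)}$ and $H([B,2B])\ge e^{-o(n\log n)}$.

We record two facts. First, for $\beta\le\beta'\le2\beta$, the spectral density of $\sigma(\beta\cdot)$ is at most $C$ times that of $\sigma(\beta'\cdot)$. Hence $[\zeta]_\beta\le C[\zeta]_{\beta'}$, and every $w(\beta\cdot)$ equals some $w'(\beta'\cdot)$ with $\|w'\|\le C\|w\|$. Second, Hölder continuity gives $f_{\mu+w(\beta\cdot)}\le\{(2+\beta)(2+\|w\|)\}^C$. Comparing $\hat w$ with $0$ then shows that $\|\hat w\|^2\le Kn\log n$ for all $\beta\le B$ and a fixed $K$.

Fix $T$, a bounded density $g$ and $\delta\in(0,1)$. Draw the sample from $P=(1-\delta)g+\delta\pi$, with $\pi$ from Lemma 6.2. By (i) and Lemma 3.1,
$$\inf_{B\le\beta\le2B}\log Z_\beta\ge\delta n\int u^*d\pi-o_P(n\log n).$$
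The fourth moment bound for a mean of independent bounded vectors in a Hilbert space gives $E[P_n-P]_\beta^4\le Cn^{-2}\min(1,\beta)^c$. Summing over dyadic $\beta$, we get $\sup_{\beta\le B}[P_n-P]_\beta=O_P(n^{-1/2}\log^{1/4}n)$. So replacing $P_n$ by $P$ in the log-likelihood of $\hat w$ costs $o_P(n\log n)$. The component $g$ then contributes at most $Cn$, by Jensen's inequality. By (ii),
$$\sup_{V\le Tn}\log Z_\beta\le\delta n\int u^*d\pi-c\delta n\log n+o_P(n\log n).$$
Thus $E_P\Pi(V\le Tn\mid X)\to0$ along our sequence.

For fixed $n$, this posterior probability is continuous in $X$, by dominated convergence and $Z_\beta\le e^{Cn^2}$. We can therefore replace $\pi$ by a density sufficiently close to it in the weak topology. Then $P$ is a density within $2\delta$ of $g$. The category argument, applied to the continuous functions $f_0\mapsto E_{f_0}\Pi(V\le Tn\mid X)$, yields a residual set on which
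$$\liminf_nE_{f_0}\Pi(V\le Tn\mid X)=0\quad\text{for every }T\in\mathbb N.\tag{17}$$

It remains to show that large $V$ keeps the posterior away from $f_0$. Let $g_0=\min(f_0,1)$ and
$$\Phi(u)=\iint\min(1,|u(t)-u(t')|)\,g_0(t)g_0(t')\,dt\,dt'.$$
Let $W,W'$ be independent prior draws with the same $\beta\ge1$. Since $\sigma(0)-\sigma$ is bounded away from zero outside each neighborhood of $0$, $E\Phi(W-W')\ge c_1>0$ uniformly in $\beta$. Adding $w(\beta\cdot)$ changes $\Phi$ by at most $C\beta^{-d/2}\|w\|$. Gaussian concentration for Lipschitz functionals (Borell, 1975) gives
$$\Pr(\Phi(W-W')\le c_1/2)\le e^{-2cV}.$$

Put $\varepsilon_0=c_1/16$ and fix $u\in C(I)$. If $f_{u+W}$ and $f_{u+W'}$ are both within $\varepsilon_0$ of $f_0$, then $\min(1,|\log x|)\le2|x-1|$ gives $\Phi(W-W')\le8\varepsilon_0$. Hence $\Pr(\|f_{u+W}-f_0\|_1\le\varepsilon_0)\le e^{-cV}$ for every $u$. By Lemma 3.1,
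$$\Pi(\|f-f_0\|_1\le\varepsilon_0\mid X,\beta)\le e^{n\sigma(0)/2-cV}.$$
Combine this with (17) for $T>\sigma(0)/c$. □

**Remark.** Case (b) includes the adaptive prior of van der Vaart and van Zanten (2009, Section 2.1), for which $\beta^d$ has a gamma distribution. They also allow densities of order $\beta^p\exp(-C\beta^d\log^q\beta)$. With such an $H$, a kernel in case (a) is consistent at every density exactly when $q\ge1$.

The last result concerns one of the product kernels considered by Tokdar and Ghosh (2007). It shows that (B1) cannot be replaced by their assumptions (A1)–(A3), even for fixed $\beta$. The Riesz product below is of the type used by Temlyakov (1995).

**Theorem 6.3.** *Let $d=2$, $\mu=0$, $\beta=1$ and $\sigma(x)=e^{-|x_1|-|x_2|}$. For every $f_0$ in a residual set,*
$$\liminf_nE_{f_0}\Pi(\|f-f_0\|_1\le1/20\mid X)=0.$$

**Proof.** The expectation is upper semicontinuous in $f_0$. Densities $g$ that are 1-periodic trigonometric polynomials vanishing on $\partial I$ are dense. Fix such a $g$ and $0<\delta\le1/100$. It suffices to find densities $f'$ within $2\delta$ of $g$ for which the expectation tends to zero along a sequence of $n$.

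Fix a large integer $R\ge5$. The constants $C$ below do not depend on it. Let $k\to\infty$ and $n=R^{6k+1}$. For $k<j\le2k$ put $c_j(t)=\cos2\pi(R^jt_1+R^{3k-j}t_2)$, and define
$$S=\sum_jc_j,\qquad\Psi_\theta=\prod_j(1+\theta c_j),\qquad f'=g(1-\delta+\delta\Psi_1).$$
For large $k$, lacunarity gives $\int g\Psi_\theta=1$, $\int gc_j\Psi_\theta=\theta/2$ and $\int gS^2=k/2$.

The reproducing kernel norm on $I$ is equivalent to the sum of the $L_2$ norms of $\phi,\partial_1\phi,\partial_2\phi,\partial_1\partial_2\phi$. So the squared norm of $S$ is at most $Ckn/R$.

The function $1-\delta+\delta\Psi_1-\Psi_\delta$ contains only products of at least two cosines, and its Fourier coefficients are at most $\delta$ in modulus. Products with extreme indices $i<j$ yield at most $4\cdot3^{j-i}$ frequencies $(m_1,m_2)$, each with $|m_1m_2|\ge R^{3k+j-i}/4$. Integrating by parts in both variables against $g\phi$, which vanishes on $\partial I$, gives
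$$n[f'-g\Psi_\delta]_1^2\le Cn\delta^2\sum_{i<j}3^{j-i}R^{-2(3k+j-i)}\le C\delta^2k/R.$$

By (1) and convexity, $\hat f$ minimizes $J(F)=\int F\log F+\frac n2[F-P_n]_1^2$ over densities. Under $f'$ we have $n[P_n-f']_1^2=O_P(1)$. Using $\log(1+x)\le x$,
$$J(\hat f)\le J(g\Psi_\delta)\le(1/2+C/R)\delta^2k+O_P(1).$$
Both terms of $J$ are nonnegative. So for large $R$, with probability tending to one,
$$\int\hat f\log\hat f\le\tfrac35\delta^2k,\qquad\int S\hat f\ge\frac{\delta k}2-\frac{C\delta k}{\sqrt R}\ge\frac{\delta k}4.\tag{18}$$

Suppose also that $\|\hat f-g\|_1\le1/10$. Then $z=(\hat f-g)_+$ satisfies $\int z\le1/20$ and $\int Sz\ge\delta k/4-\sqrt k$. From $e^{\theta c_j}\le\cosh\theta+c_j\sinh\theta$ we get $\int e^{\theta S}\le e^{\theta^2k/2}$. Integrate $zy\le z\log z+e^y$ with $y=\theta S-\theta^2k/2$ and $\theta=5\delta$. This gives
$$\int\hat f\log\hat f\ge\int z\log z-1\ge\tfrac58\delta^2k-O(\sqrt k),$$
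contradicting (18). Thus $\|\hat f-f'\|_1>2/25$ with probability tending to one, and (2) finishes the proof. □

**Remark.** Two questions are left open: whether (B3) is necessary under (B1) when $d=1$ or $\nu\le3$, and whether it is sufficient for the squared exponential kernel.

## Appendix A

*Proof of Lemma 4.2.* Let $\chi$ be an even smooth $[0,1]$-valued function that equals 1 on $|\xi|\le1$ and vanishes on $|\xi|\ge2$. Let $\mathcal B$ be the multiplier with symbol either $a$ or $(1-\chi)a_r+\chi$. Uniformly in $r$, these symbols are at least $c(1+|\xi|)^{2s}$, and they and their derivatives are $O((1+|\xi|)^{2s})$.

Put $\phi=\omega U$ and $P=1/\omega$. Since $P$ is a polynomial, Leibniz's formula is a finite sum:
$$\omega\mathcal B(P\phi)=\mathcal B\phi+\sum_{0<|l|\le2k}(\omega\,\partial^lP)\,\mathcal B_l\phi.$$
Here the symbol of $\mathcal B_l$ is a constant times the $l$th derivative of the symbol of $\mathcal B$. Each function $\omega\,\partial^lP$ is $O(1/R)$ together with its derivatives. So the sum has $\mathcal H^{-s}$ norm at most $C\|\phi\|_s/R$. For $R$ large this proves (4) with $\mathcal B$ in place of $A$.

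For (5), take the second choice of $\mathcal B$. Then $A_r-\mathcal B$ has symbol $\chi a_r-\chi$, and $|\partial^la_r|\le C_l(r+|\xi|)^{2s-|l|}$. Split $\chi a_r$ smoothly into a piece on $|\xi|\le2r$ and dyadic annular pieces. The piece at frequency scale $\vartheta$ has kernel at most $C\vartheta^{d+2s}(1+\vartheta|x|)^{-d-2s-1}$. Summing, the kernel of $A_r-\mathcal B$ is $O((1+|x|)^{-d-2s})$. Therefore
$$|(A_r-\mathcal B)U(x)|\le C(1+|x|)^{d+2s}\|U\|_*.$$
Since $\omega\le C(1+|x|)^{-d-2s}$, integration against $\omega^2|U|$ gives at most $C\|U\|_*^2$. This proves (5). □
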